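# Pure losses can benefit a time-consistent investor with monotone mean-variance preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone mean-variance (MMV) preferences were designed so that discarding wealth never helps. We show that the time-consistent solution of Wang, Chen and Liu (2025) does not inherit this property, and we measure the failure. The market parameters are deterministic, $K$ is the integral of the squared risk premium, and risk aversion is normalized to one. The investor accepts a pure loss, that is, a nonnegative terminal payment which may depend on an external lottery but not on her trading. Without a loss, her time-zero gain in the known equilibrium is $\exp((1+o(1))\sqrt{K/2})$ as $K\to\infty$. Over losses independent of the market, the supremum of her gain in the path-independent equilibrium is asymptotic to $\sqrt{2\pi K}\,e^{K/2-2}$, as is the value of committing to a deterministic strategy. For large $K$, some market-dependent loss admits an equilibrium that attains a fixed fraction of the full precommitment value $(e^K-1)/2$. Under strictly monotone preferences with a constant positive monotonicity parameter, market-dependent losses admit equilibria with arbitrarily large gains on every horizon. In the same model, a time-consistent mean-variance investor prefers no loss to any pure loss.

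**Keywords:** monotone mean-variance preference, time-consistency, Nash equilibrium control, background risk, precommitment

## 1 Introduction

The mean-variance (MV) criterion of Markowitz (1952) can increase when part of a payoff is thrown away. Maccheroni, Marinacci, Rustichini and Taboga (2009) removed this defect by introducing the monotone mean-variance (MMV) preference. Černý (2020) related it to the free cash flow streams of Cui, Li, Wang and Zhu (2012). Wang, Chen, Liu and Cui (2024) proposed a strictly monotone (SMMV) version, in which marginal utility is bounded below by a parameter $\zeta$. For an investor who can precommit, the MMV portfolio problem has been solved for general independent returns by Černý, Ruf and Schweizer (2025).

These preferences are time-inconsistent. Following Strotz (1955), an investor who cannot precommit looks for a Nash equilibrium among her successive selves. For MV preferences, see Basak and Chabakauri (2010), Hu, Jin and Zhou (2012, 2017), and Björk, Khapko and Murgoci (2017). For general law-dependent preferences, see Liang, Xia and Yuan (2025). Wang, Chen and Liu (2025), cited below as WCL, characterized the open-loop and closed-loop Nash equilibrium controls (ONEC and CNEC) under MMV and SMMV preferences. For deterministic parameters they found a control of both types and computed its value.

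We ask whether the monotonicity of the preference carries over to this equilibrium value. Suppose that the investor promises to pay $L\ge0$ at maturity and receives nothing in return. The payment does not depend on her trading, so it penalizes no particular action, and it cannot raise the value of any fixed strategy. We show that it can nevertheless raise the equilibrium value by an exponential factor. It recovers a fixed fraction of everything that commitment could achieve.

Several qualitative ideas behind this result are known. Backward induction with non-expected utility can select dominated plans (see Machina, 1989), and present-biased agents can violate dominance (O'Donoghue & Rabin, 1999). Removing options or penalizing actions can help such agents (Kleinberg & Oren, 2014; Albers & Kraft, 2017). Zhang (2023) gave a continuous-time equilibrium that another strategy improves at all dates. Independent background risk can make an agent more tolerant of risk (Quiggin, 2003; Mu, Pomatto, Strack & Tamuz, 2024). To our knowledge, the effect of an action-independent loss on the MMV equilibrium has not been studied.

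Throughout, the market parameters are deterministic, $\zeta\in[0,1)$ is constant, and welfare is measured at time zero. We write $K$ for the integral of the squared risk premium and normalize risk aversion to one. Our contributions are as follows.

*Firstly*, we solve the problem for every square-integrable loss independent of the market; see Theorem 3.1. Exactly one deterministic control is an equilibrium, and for $L=0$ it is the control of WCL. When $\zeta=0$, its gain is $\exp((1+o(1))\sqrt{K/2})$ without a loss. For $K\ge4$, an exponentially distributed loss gives at least $e^{K/2-2}-\frac12$; see Proposition 3.2.

*Secondly*, we find the exact asymptotic limit of this improvement; see Theorem 4.1. For $\zeta=0$, the supremum over independent losses is asymptotic to $\sqrt{2\pi K}\,e^{K/2-2}$ as $K\to\infty$. It matches the value of committing to a deterministic strategy, including the constant. Monotonicity in the loss also fails for every $K>0$, however small; see Theorem 4.2.

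*Thirdly*, we let the loss depend on the market. For $\zeta=0$ and large $K$, we construct a loss and an exact equilibrium with gain at least $ce^K$, where $c>0$ is an absolute constant; see Theorem 5.1. No strategy can exceed $(e^K-1)/2$, so this order is optimal. The construction uses two transformations of payoffs that preserve the equilibrium condition.

*Finally*, for every $\zeta>0$ and every $K>0$, market-dependent losses admit equilibria with arbitrarily large gains; see Theorem 5.2. Theorems 5.1 and 5.2 assert the existence of these equilibria, not their uniqueness.

Section 2 sets up the model. Sections 3 and 4 treat independent losses, and Section 5 treats market-dependent ones. Section 6 gives numerical values and Section 7 concludes. The proofs are in Appendix A.

## 2 Model and problem formulation

### 2.1 Notation

Let $W$ be a one-dimensional Brownian motion on $[0,T]$ with augmented filtration $\mathbb F=\{\mathcal F_t\}$. Write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability under the regular conditional law given $\mathcal F_t$.

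The probability space also carries a uniform variable $U$, independent of $W$, which is revealed only after trading has ended. Every auxiliary lottery below is a function of $U$. In particular, $N$ denotes a standard normal variable and $\mathcal E$ an exponential variable of mean one.

Let $\Phi$ be the standard normal distribution function, and put $f(q)=\mathbb E[(q+N)_+]=q\Phi(q)+\Phi'(q)$. As $q\to-\infty$,
$$
\Phi(q)=\Phi'(q)\big(|q|^{-1}-|q|^{-3}+O(|q|^{-5})\big),\qquad f(q)=\Phi'(q)\big(q^{-2}-3q^{-4}+O(q^{-6})\big).\tag{1}
$$
We write $a\sim b$ when $a/b\to1$.

### 2.2 Wealth dynamics

The market is that of WCL, Section 5. The interest rate $r$, volatility $\sigma$ and risk premium $\vartheta$ are bounded deterministic functions, and $|\sigma|$ and $|\vartheta|$ are bounded away from zero. If $\pi_t$ is the amount held in the stock, wealth satisfies
$$
dX_t=r_tX_t\,dt+\pi_t\sigma_t(dW_t+\vartheta_t\,dt).
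$$
Initial wealth only adds a constant to the objective, so we set it to zero. Put $\bar\sigma_t=\sigma_t\exp(\int_t^Tr_s\,ds)$ and use $z=\bar\sigma\pi$ as the control. A *control* is a progressively measurable process with $\mathbb E\int_0^Tz_t^2\,dt<\infty$. Its terminal wealth is
$$
X^z=\int_0^Tz_t(dW_t+\vartheta_t\,dt).
$$
Define
$$
K=\int_0^T\vartheta_t^2\,dt,\qquad H=\exp\Big(-\int_0^T\vartheta_t\,dW_t-\frac K2\Big).
$$
By the theory of linear backward equations (El Karoui, Peng & Quenez, 1997), the attainable terminal wealths are exactly the square-integrable $\mathcal F_T$-measurable variables $X$ with $\mathbb E[HX]=0$.

A *pure loss* is a square-integrable, $\mathcal F_T\vee\sigma(U)$-measurable variable $L\ge0$. It is *independent* if it is a function of $U$. The investor's payoff is $X^z-L$.

### 2.3 SMMV objective function

Fix a constant $\zeta\in[0,1)$, and put $\kappa=1-\zeta$ and $\bar K=K/\kappa^2$. The SMMV value of a square-integrable payoff $Z$ at time $t$ is
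$$
V_t(Z)=\operatorname*{ess\,inf}\Big\{\mathbb E_t[YZ]+\tfrac12\big(\mathbb E_t[Y^2]-1\big):\ Y\ge\zeta,\ \mathbb E_t[Y]=1,\ \mathbb E_t[Y^2]<\infty\Big\}.\tag{2}
$$
The MMV preference is the case $\zeta=0$. We have set the risk aversion $\theta$ of WCL to one. For general $\theta$, all controls, losses and gains below are divided by $\theta$.

By (2), $V_t$ is concave, nondecreasing and cash-additive. For $y\ge0$ we have $y(Z-k)+\frac12y^2\ge-\frac12(k-Z)_+^2$, with equality at $y=(k-Z)_+$. Applying this to $y=Y-\zeta$ gives the representation used by WCL, up to a shift of $k$:
$$
V_t(Z)=\zeta\,\mathbb E_t[Z]+\max_{k\in\mathbb R}\Big\{\kappa k-\tfrac12\mathbb E_t[(k-Z)_+^2]\Big\}-\frac{\kappa^2}2.\tag{3}
$$
We call the maximizer $\lambda_t$ the *truncation level* of $Z$. This level and the minimizer $Y^t$ in (2) are given by
$$
\mathbb E_t[(\lambda_t-Z)_+]=\kappa,\qquad Y^t=\zeta+(\lambda_t-Z)_+.\tag{4}
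$$
The objective is $J(t,z;L)=V_t(X^z-L)$, and $J(0,z;L)$ is the *gain*. The gain is thus measured net of the loss.

### 2.4 Time-inconsistent control problem

**Definition 2.1.** A control $z$ is an *equilibrium for $L$* if, for every $t\in[0,T)$ and every control $\eta$,
$$
\limsup_{\varepsilon\downarrow0}\frac1\varepsilon\Big(J(t,z+\eta1_{[t,t+\varepsilon)};L)-J(t,z;L)\Big)\le0\quad\text{a.s.}
$$

Let $\xi$ be square-integrable and $\mathcal F_t$-measurable. On $[t,T]$, the choice $\eta=\bar\sigma\xi$ gives the open-loop spike variation of WCL, Definition 2.2. The choice $\eta=\bar\sigma\xi-z$ gives their closed-loop variation, Definition 2.3, for a wealth-independent feedback field. Hence an equilibrium in our sense is both an ONEC and a CNEC.

Since $Y^t$ attains the infimum in (2), we have $V_t(Z+I)\le V_t(Z)+\mathbb E_t[Y^tI]$ for every square-integrable $I$. Therefore $z$ is an equilibrium whenever the variables $Y^t$ of $Z=X^z-L$ satisfy, for all $t<T$ and all $\eta$,
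$$
\mathbb E_t[Y^tI_\varepsilon]=o(\varepsilon)\ \text{ a.s.},\qquad I_\varepsilon=\int_t^{t+\varepsilon}\eta_s(dW_s+\vartheta_s\,ds).\tag{5}
$$

**Remark 2.2.** Write $\mathbb E_T[L]=\mathbb E[HL]+X^h$ for a control $h$. If $L$ is $\mathcal F_T$-measurable, then $J(t,z;L)=J(t,z-h;0)-\mathbb E[HL]$. Such a loss is hedged and lowers every equilibrium gain by its price. The lottery $U$ is therefore essential.

Under MV preferences the lottery does not help either. The objective becomes
$$
J^{MV}(t,z-h;0)-\mathbb E[HL]-\tfrac12\mathbb E_t[\operatorname{Var}(L\mid\mathcal F_T)].
$$
Without a loss, the unique open-loop MV equilibrium is $z=\vartheta$ (Hu et al., 2017, Theorem 5.1). With a loss, the equilibrium gain is therefore $K/2-\mathbb E[HL]-\frac12\mathbb E[\operatorname{Var}(L\mid\mathcal F_T)]$. This is less than $K/2$ for every nonzero pure loss.

## 3 Semi-closed-form solution for independent losses

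Let $L$ be a square-integrable function of $U$, of either sign for the moment. For $v\ge0$, put
$$
C(v,k)=\mathbb E[(k+L+\sqrt vN)_+],\qquad G(v)=V_0(\sqrt vN-L),
$$
where $N$ is independent of $L$. Let $\ell(v)$ solve $C(v,\ell(v))=\kappa$. For $v>0$, put $\rho(v)=C_k(v,\ell(v))$. This is the probability that $\sqrt vN-L$ lies below its truncation level.

**Theorem 3.1.** *For each $t\in[0,T]$ there is a unique $v_t\ge0$ with*
$$
\int_0^{v_t}\rho(v)^2\,dv=\int_t^T\vartheta_s^2\,ds.\tag{6}
$$
*The control $z_t=\beta_t\vartheta_t$, with $\beta_t=1/\rho(v_t)$ for $t<T$, is bounded and satisfies (5). It is an equilibrium for $L$, and it is the only deterministic ONEC. Its gain is*
$$
\Gamma(L)=G(0)+\frac12\int_0^T\beta_t\vartheta_t^2\,dt=2G(0)-G(v_0).\tag{7}
$$
*If $\Gamma_\zeta(K,L)$ displays the dependence on the parameters, then*
$$
\Gamma_\zeta(K,\kappa L)=\kappa^2\,\Gamma_0(\bar K,L)-\zeta\kappa\,\mathbb E[L].\tag{8}
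$$

**Proof.** See Appendix A.1. □

We call this control the *path-independent equilibrium*. The reduction to a scalar equation follows WCL, Theorem 5.1, and Liang, Wang and Xia (2024, Theorem 3.4). For $L=0$ we have $\rho(v)=\Phi(f^{-1}(\kappa/\sqrt v))$. So $\beta$ is the factor found by WCL, and $\Gamma(0)$ is the value in their Theorem 5.3.

Formula (7) separates two effects of a loss. It lowers $G(0)$, which is the value of the loss on its own. It may also make $\rho$ small, so that all later selves invest more. The second effect can dominate.

**Proposition 3.2.**

*(i) As $\bar K\to\infty$, uniformly in $\zeta$,*
$$
\Gamma(0)=\kappa^2\exp\Big((1+o(1))\sqrt{\bar K/2}\Big).
$$

*(ii) If $b=\exp(\bar K/2-1-1/\kappa)$ is at least one, then $\Gamma(\kappa b\,\mathcal E)\ge\kappa^2(b-\frac12)$.*

**Proof.** See Appendix A.2. □

**Remark 3.3.** The equilibrium value can also reward fair gambles. Put $D(v)=-V_0(\sqrt vN)$. If $L$ is normal with mean zero and variance $\epsilon$, then $G(v)=-D(\epsilon+v)$. Hence $\Gamma(L)=D(w)-2D(\epsilon)$, where $\int_\epsilon^w(2D')^2=K$. Since $2D'(0+)=1$, the right derivative at $\epsilon=0$ is $\beta_0/2-1$, with $\beta_0$ the initial factor of WCL. So the investor benefits from a small fair Gaussian gamble whenever she initially invests more than twice the MV amount.

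## 4 Sharp gain from independent losses

Let
$$
\Gamma^{\det}=\sup\{V_0(X^z):z\text{ deterministic}\}
$$
be the gain of an investor who bears no loss and can commit to a deterministic control. Monotonicity of $V_0$ gives $\Gamma(L)\le\Gamma^{\det}$ for every independent pure loss. This bound is asymptotically attained.

**Theorem 4.1.** *Fix $\zeta\in[0,1)$. As $K\to\infty$,*
$$
\sup\{\Gamma(L):L\text{ an independent pure loss}\}\ \sim\ \Gamma^{\det}\ \sim\ \kappa\sqrt{2\pi K}\,\exp\Big(\frac K{2\kappa^2}-2\Big).
$$
*The same asymptotic gain is obtained with a loss that is nonzero only with probability $1/\bar K$.*

**Proof.** See Appendix A.3. □

A long horizon is not needed for monotonicity to fail. A rare and very large loss acts on the equilibrium like an increase of $\zeta$, and this makes $\bar K$ large.

**Theorem 4.2.** *For every $K>0$, $\zeta\in[0,1)$ and $M>0$, there are independent pure losses $L_1,L_2$ such that*
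$$
L_2\ge L_1+M\ \text{ a.s.}\qquad\text{and}\qquad\Gamma(L_2)\ge\Gamma(L_1)+M.
$$

**Proof.** See Appendix A.4. □

## 5 Gain from market-dependent losses

Let $\zeta=0$. Taking $Y=H$ in (2) shows that
$$
J(0,z;L)\le\tfrac12(e^K-1)\tag{9}
$$
for every control and every pure loss. Equality holds for $L=0$ and $X^z=e^K-H$, so the right-hand side is the precommitment value. By Theorem 4.1, path-independent equilibria reach only about its square root. Market-dependent losses close the gap up to a constant factor.

**Theorem 5.1.** *Let $\zeta=0$. There are absolute constants $c>0$ and $K_0$ with the following property. Whenever $K\ge K_0$, there exist a pure loss $L$ and an equilibrium $z$ for $L$ such that*
$$
J(0,z;L)\ge ce^K.
$$

**Proof.** See Appendix A.5. □

The precommitted investor earns most of her gain by selling claims of size roughly $e^{3K/2}$ on very bad market outcomes. Our task is to make all later selves willing to keep such a position. We start from the equilibrium for an exponential loss and modify the conditional law of its payoff in two ways.

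The first modification is made when the truncation level reaches a new minimum. Shortfalls below that level are magnified and made proportionally less likely. This leaves every $\mathbb E_T[Y^t]$ unchanged, and it creates atoms at very low payoffs.

The second modification moves the mass of these atoms to market outcomes on which a claim sells for a high price, in the spirit of Dybvig (1988). Mass is moved only among paths on which the truncation level subsequently stays below the atom. Earlier selves see no change in the conditional law, and the marginal utility of later selves is zero at all payoffs involved.

For $\zeta>0$ the bound (9) is unavailable, because $H\ge\zeta$ fails with positive probability. A simpler construction then shows that there is no bound at all.

**Theorem 5.2.** *Let $\zeta\in(0,1)$ and $K>0$. For every $M$ there exist a bounded pure loss $L$, taking at most three values, and an equilibrium $z$ for $L$ such that $J(0,z;L)\ge M$.*

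**Proof.** See Appendix A.6. □

## 6 Numerical example

Table 1 takes $\zeta=0$. Its first two columns come from formulas (10) and (11) in Appendix A.2 at $q=-1,-1.5,-2$, with $K$ computed by quadrature. The figures are rounded and are not used in any proof.

**Table 1.** Time-zero gains under MMV preferences.

| $K$ | Equilibrium without loss | Lower bound with exponential loss | Precommitment |
|---|---|---|---|
| 10.87 | 18 | 30 | $2.6\times10^4$ |
| 20.07 | 65 | $3.1\times10^3$ | $2.6\times10^8$ |
| 35.38 | 276 | $6.5\times10^6$ | $1.2\times10^{15}$ |

The threshold $\beta_0=2$ of Remark 3.3 corresponds to $q=0$, that is, to $\bar K\approx2.85$. The calibration of WCL has $\vartheta=0.33439$ and $T=25$, so $K\approx2.80$. Their MMV investor is just below the threshold. Their SMMV investor with $\zeta=0.1$ has $\bar K\approx3.45$, and she would pay for a small independent fair Gaussian gamble.

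## 7 Concluding remark

Even with deterministic parameters, the monotonicity of MMV and SMMV preferences does not pass to the equilibrium value. For large $K$, independent pure losses are asymptotically as valuable as commitment to a deterministic strategy. Under MMV preferences, market-dependent losses support equilibria within a constant factor of full commitment. Under SMMV preferences with constant $\zeta>0$, they support unbounded gains.

Our comparisons concern the time-zero self, and later selves may be worse off. We have not determined the best constant in Theorem 5.1, nor whether the losses of Section 5 admit other equilibria.

## Appendix A. Proof of lemmas and theorems

### A.1 Proof of Theorem 3.1

*Construction.* The function $C$ is continuous, and it is strictly increasing in $k$ wherever it is positive. For $v>0$ it is smooth, with $C_v=\frac12C_{kk}$ and $0<C_k\le1$. Hence $\ell$ and $G$ are continuous on $[0,\infty)$, and $\ell$ and $\rho$ are smooth on $(0,\infty)$. The envelope theorem applied to (3) gives $G'=-\rho/2$.

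Jensen's inequality gives $\ell(v)\le\kappa-\mathbb E[L]$. By the Cauchy–Schwarz inequality,
$$
\kappa^2\le\rho(v)\,\mathbb E[(\ell(v)+L+\sqrt vN)_+^2]\le\rho(v)\big(\kappa^2+\operatorname{Var}L+v\big).
$$
So $\rho$ is bounded away from zero on bounded intervals.

Taking $Y=\zeta+2\kappa1_{\{N<0\}}$ in (2) gives $G(v)\le\kappa^2/2-\mathbb E[L]-\kappa\sqrt{2v/\pi}$. Thus $\int_0^v\rho$ grows at least like a multiple of $\sqrt v$. If $\rho$ were square-integrable on $(0,\infty)$, this integral would be $o(\sqrt v)$. Hence $\int_0^\infty\rho^2=\infty$.

It follows that (6) has a unique solution, that $\beta$ is bounded, and that $v_t=\int_t^Tz_s^2\,ds$. Moreover,
$$
\mathbb E[X^z]=\int_0^T\beta_t\vartheta_t^2\,dt=\int_0^{v_0}\rho(v)\,dv=2\big(G(0)-G(v_0)\big).
$$
The gain is $\mathbb E[X^z]+G(v_0)$, which proves (7).

When $(0,L)$ is replaced by $(\zeta,\kappa L)$, the new values of $\ell,\rho,G$ at $\kappa^2v$ are $\kappa\ell(v)$, $\rho(v)$ and $\kappa^2G(v)-\zeta\kappa\mathbb E[L]$. Together with (6) and (7), this proves (8).

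*Verification.* Put $m_s=\mathbb E_s[X^z]$, so that $dm_s=z_s\,dW_s$. Then $\lambda_t=m_t+\ell(v_t)$. For $s\ge t$,
$$
\mathbb E_s[Y^t]=\zeta+C(v_s,\lambda_t-m_s).
$$
This martingale has integrand $-C_k(v_s,\lambda_t-m_s)z_s$. Consequently,
$$
\mathbb E_t[Y^tI_\varepsilon]=\mathbb E_t\int_t^{t+\varepsilon}\eta_s\vartheta_sR_s\,ds,\qquad R_s=\zeta+C(v_s,\lambda_t-m_s)-\beta_sC_k(v_s,\lambda_t-m_s).
$$
We have $R_t=0$. For $v$ in a compact subset of $(0,\infty)$, both $C$ and $C_k$ are Lipschitz in $(v,k)$, and $1/\rho$ is Lipschitz. Hence $\mathbb E_t[R_s^2]=O(s-t)$ as $s\downarrow t$. The Cauchy–Schwarz inequality gives
$$
|\mathbb E_t[Y^tI_\varepsilon]|\le O(\varepsilon)\Big(\mathbb E_t\int_t^{t+\varepsilon}\eta_s^2\,ds\Big)^{1/2}=o(\varepsilon),
$$
which is (5).

*Uniqueness.* Let $z$ be any deterministic ONEC and put $w_t=\int_t^Tz_s^2\,ds$. Then
$$
J(t,z;L)=\int_0^tz_s(dW_s+\vartheta_s\,ds)+\int_t^Tz_s\vartheta_s\,ds+G(w_t).
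$$
Use $\eta=a\bar\sigma$ with $a$ rational. For almost every $t$ with $w_t>0$, the difference quotient in Definition 2.1 tends to
$$
a\bar\sigma_t\big(\vartheta_t-\rho(w_t)z_t\big)-\tfrac12\rho(w_t)a^2\bar\sigma_t^2.
$$
This is nonpositive for all $a$, so $\rho(w_t)z_t=\vartheta_t$.

Suppose that $w$ vanished on an interval. Since $G$ is $\frac12$-Lipschitz, the lower limit of the quotient would be at least $a\bar\sigma_t\vartheta_t-\frac12a^2\bar\sigma_t^2$ almost everywhere on that interval. This is positive for a suitable $a$, a contradiction. Thus $\frac d{dt}\int_0^{w_t}\rho^2=-\vartheta_t^2$ almost everywhere, and $w=v$. □

### A.2 Proof of Proposition 3.2

We first record facts about exponential losses. They are used again in A.3 and A.5.

**Lemma A.1.** *Let $\zeta=0$, $0<p\le1$ and $pb\ge1$. Let $L$ be $b\,\mathcal E$ times an independent Bernoulli variable of mean $p$. Put*
$$
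x(u)=\ell(b^2u)/b,\qquad\gamma(u)=b\rho(b^2u),\qquad y_u=x(u)+\sqrt uN.
$$

*(a) $G(0)=-b\log(pb)-b-\frac12$.*

*(b) $\gamma(u)-1=b\,\mathbb E[(1-p-y_u)1_{\{y_u>0\}}]$ and $b\,\mathbb E[(y_u)_+]\le1$.*

*(c) The function $x$ is nonincreasing, and $x(u)\ge-\log b-u/2$. If $u\le2\log(pb/2)$, then $x(u)\le-\log(pb/2)-u/2$.*

*(d) If $p=1$, then $\gamma\le1$ and $-\frac12\le x'\le0$.*

**Proof.** We have $C(b^2u,bx)=b\,g(u,x)$, where
$$
g(u,x)=\mathbb E[g_0(x+\sqrt uN)],\qquad g_0(x)=x_++p\min(e^x,1).
$$
So $g(u,x(u))=1/b$ and $\gamma(u)=b\,g_x(u,x(u))$.

At $u=0$ this gives $\ell(0)=-b\log(pb)$ and $\mathbb E[(\ell(0)+L)_+^2]=2b$. Part (a) now follows from (3). Part (b) follows from $g_0'-g_0=(1-p-x)1_{\{x>0\}}$ and $g_0\ge x_+$.

Implicit differentiation gives $x'=-g_{xx}/(2g_x)\le0$. Since $pe^x1_{\{x\le0\}}\le g_0(x)\le e^x$,
$$
pe^{x+u/2}\,\Phi\big(-(x+u)/\sqrt u\big)\le g(u,x)\le e^{x+u/2}.
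$$
The right-hand inequality gives the lower bound in (c). At $x=-\log(pb/2)-u/2$, the assumption on $u$ gives $x+u\le0$. The left-hand side is then at least $1/b$, which gives the upper bound.

For $p=1$, part (b) gives $\gamma\le1$. In this case $g_0'$ is Lipschitz and $0\le g_0''\le g_0'$ almost everywhere. Hence $0\le g_{xx}\le g_x$, which proves (d). □

*Proof of (i).* By (8) we may take $\zeta=0$. For $L=0$, put $q=\ell(v)/\sqrt v$. Then $\mathbb E[(q+N)_+^2]=\Phi(q)+qf(q)$, and (3) and (4) give
$$
\sqrt v=\frac1{f(q)},\qquad\rho(v)=\Phi(q),\qquad D(v)=\frac12+\frac{\Phi(q)-qf(q)}{2f(q)^2}.\tag{10}
$$
Change variables from $v$ to $q$ in (6) and (7). With $q$ now corresponding to $v_0$,
$$
K=2\int_q^\infty\frac{\Phi^3}{f^3},\qquad\Gamma(0)=D(v_0)=\int_q^\infty\frac{\Phi^2}{f^3}.\tag{11}
$$
By (1), as $q\to-\infty$ we have $K\sim q^4/2$ and $\log\Gamma(0)\sim q^2/2$. This proves (i).

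*Proof of (ii).* For $\zeta=0$ and $L=b\,\mathcal E$ with $b\ge1$, Lemma A.1(d) gives $\beta\ge b$. By (7), (8) and Lemma A.1(a),
$$
\Gamma_\zeta(K,\kappa b\,\mathcal E)\ge\kappa^2\Big[b\Big(\frac{\bar K}2-\log b-1-\frac\zeta\kappa\Big)-\frac12\Big].
$$
Since $1+\zeta/\kappa=1/\kappa$, the stated choice of $b$ makes the inner parenthesis equal to one. □

### A.3 Proof of Theorem 4.1

The scaling used for (8) also gives $\Gamma^{\det}_\zeta(K)=\kappa^2\Gamma^{\det}_0(\bar K)$. It therefore suffices to treat $\zeta=0$, provided the loss we construct has mean $o(\Gamma^{\det})$.

*Step 1: the upper bound.* A deterministic control with $\int z^2=s^2$ has mean at most $s\sqrt K$, with equality when $z$ is a nonnegative multiple of $\vartheta$. Hence
$$
\Gamma^{\det}=\sup_{s\ge0}\{s\sqrt K-D(s^2)\}.
$$
The function in braces is concave because $V_0$ is concave. By (10), its derivative at $s=1/f(q)$ is $\sqrt K-\Phi(q)/f(q)$.

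Choose $q_*$ with $\Phi(q_*)/f(q_*)=\sqrt K$. Put $b_*=1/\Phi(q_*)$ and $v_*=f(q_*)^{-2}=Kb_*^2$. Then
$$
\Gamma^{\det}=Kb_*-D(v_*)=\frac{\Phi(q_*)+q_*f(q_*)}{2f(q_*)^2}-\frac12.
$$
As $K\to\infty$ we have $q_*\to-\infty$, and (1) gives
$$
q_*^2=K-4+o(1),\qquad\Gamma^{\det}\sim b_*\sim\sqrt{2\pi K}\,e^{q_*^2/2}\sim\sqrt{2\pi K}\,e^{K/2-2}.\tag{12}
$$

*Step 2: the loss.* Take the loss of Lemma A.1 with $p=1/K$, and choose $b$ so that
$$
G(0)=\Gamma^{\det}-\tfrac12Kb_*=\tfrac12Kb_*-D(v_*).\tag{13}
$$
By Lemma A.1(a), this means $b(\log(pb)+1)=\frac12Kb_*-\Gamma^{\det}-\frac12$. At $b=b_*$ the two sides differ by $O(b_*\log K)$. On $[b_*/2,2b_*]$ the left-hand side has derivative $K/2+O(\log K)$. So for large $K$ there is a solution with
$$
b=b_*\Big(1+O\Big(\frac{\log K}K\Big)\Big),\qquad u_*:=\frac{v_*}{b^2}=K+O(\log K).
$$
The mean of this loss is $b/K=o(\Gamma^{\det})$. We claim that
$$
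e_1:=\int_0^{u_*}(\gamma-1)^2\,du\to0,\qquad0\le e_2:=\frac{-D(v_*)-G(v_*)}b\to0.\tag{14}
$$

*Step 3: proof of (14).* Both $2\log b$ and $2\log(pb/2)$ equal $K+O(\log K)$. Lemma A.1(c), including the monotonicity of $x$, therefore gives
$$
x(u)=-\tfrac12(K+u)+O(\log K)\quad\text{uniformly on }(0,u_*].
$$
Put $q=x(u)/\sqrt u<0$. Lemma A.1(b) reads
$$
\gamma(u)-1=b\big((1-p)\Phi(q)-\sqrt uf(q)\big),\qquad b\sqrt uf(q)\le1.
$$

Suppose first that $u\le K-K^{3/5}$. Then
$$
\frac{q^2}2=\Big(\frac K2+\frac{(K-u)^2}{8u}\Big)\Big(1+O\Big(\frac{\log K}K\Big)\Big)\ge\frac K2+\frac{K^{1/5}}8-O(\log K).
$$
Both $\Phi(q)$ and $f(q)$ are at most $e^{-q^2/2}$. Hence $|\gamma(u)-1|\le\exp(-K^{1/5}/8+O(\log K))$.

Suppose next that $K-K^{3/5}\le u\le u_*$. Then $q^2\sim K$, and (1) gives
$$
|\gamma(u)-1|\le\Big|\frac{(1-p)\Phi(q)}{\sqrt uf(q)}-1\Big|=\Big|\frac{|x(u)|}u\big(1+O(K^{-1})\big)-1\Big|=O(K^{-2/5}).
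$$
This range has length $O(K^{3/5})$. The two ranges together give $e_1=O(K^{-1/5})$.

Monotonicity of $V_0$ gives $e_2\ge0$. For the upper bound, evaluate the maximum in (3) for $G(v_*)$ at $k=q_*\sqrt{v_*}$, which is optimal when $L=0$. For every real $y$ we have $\frac12\mathbb E[(y+\mathcal E)_+^2-y_+^2]\le e^y$. Therefore
$$
e_2\le pb\,\exp\big(q_*\sqrt{u_*}+\tfrac12u_*\big)=pb\,\exp\big(-\tfrac12q_*^2+\tfrac12(q_*+\sqrt{u_*})^2\big).
$$
Here $q_*+\sqrt{u_*}\to0$. By (12), $e_2=O(p\sqrt K)=O(K^{-1/2})$.

*Step 4: the gain.* From $G'=-\rho/2$, (13) and (14),
$$
\int_0^{u_*}\gamma\,du=\frac2b\big(G(0)-G(v_*)\big)=\frac{Kb_*}b+2e_2.
$$
Expanding $(\gamma-1)^2$ gives
$$
\int_0^{u_*}\gamma^2\,du=e_1+4e_2+K\Big(\frac{2b_*}b-\frac{b_*^2}{b^2}\Big)\le K+e_1+4e_2.
$$
Put $u_0=v_0/b^2$, so that $\int_0^{u_0}\gamma^2=K$ by (6). By (7) and (13),
$$
\Gamma(L)=2G(0)-G(v_*)-\frac b2\int_{u_0}^{u_*}\gamma\,du=\Gamma^{\det}+be_2-\frac b2\int_{u_0}^{u_*}\gamma\,du.
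$$
If $u_0\ge u_*$, this is at least $\Gamma^{\det}$. Otherwise $\int_{u_0}^{u_*}\gamma^2\le e_1+4e_2\to0$. Writing $\gamma=\gamma^2-\gamma(\gamma-1)$ and using the Cauchy–Schwarz inequality then gives $\int_{u_0}^{u_*}\gamma\to0$. In both cases $\Gamma(L)\ge\Gamma^{\det}-o(b)$, and $b\sim\Gamma^{\det}$. □

### A.4 Proof of Theorem 4.2

Let $\tilde\kappa\in(0,\kappa)$ and $\tilde\zeta=1-\tilde\kappa$. Keep $K$ fixed and let $\tilde\kappa\downarrow0$. Proposition 3.2(i) gives $\Gamma_{\tilde\zeta}(K,0)=\tilde\kappa^2\exp(O(1/\tilde\kappa))$. Part (ii) gives an independent pure loss with gain at least $\tilde\kappa^2\exp((1+o(1))K/(2\tilde\kappa^2))$. We may therefore fix $\tilde\kappa$ and an independent pure loss $L^*$ with
$$
\Gamma_{\tilde\zeta}(K,L^*)-\Gamma_{\tilde\zeta}(K,0)>2M.\tag{15}
$$

Put $a=\kappa-\tilde\kappa$. Let $Q_n$ equal $an$ with probability $1/n$ and zero otherwise, independently of $L^*$. Fix $L\in\{0,L^*\}$. Tildes mark the quantities of Section 3 for $(\tilde\zeta,L)$, and the index $n$ marks those for $(\zeta,L+Q_n)$. Then
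$$
C_n(v,k)=\Big(1-\frac1n\Big)\tilde C(v,k)+\frac1n\tilde C(v,k+an)\longrightarrow\tilde C(v,k)+a.
$$
Hence $\ell_n(v)\to\tilde\ell(v)$ for $v\ge0$, and $\rho_n(v)\to\tilde\rho(v)$ for $v>0$. By bounded convergence and (6), $v_{n,0}\to\tilde v_0$ and
$$
\int_0^{v_{n,0}}\rho_n\,dv\longrightarrow\int_0^{\tilde v_0}\tilde\rho\,dv.
$$
At $v=0$,
$$
\mathbb E[(\ell_n+L+Q_n)_+^2]=\mathbb E[(\tilde\ell+L)_+^2]+a^2n+2a(\tilde\ell+\mathbb E[L])+o(1).
$$
Substituting in (3), and using $\zeta+a=\tilde\zeta$, gives $G_n(0)=\tilde G(0)+c_n+o(1)$, where $c_n$ does not depend on $L$.

By (7), the difference $\Gamma_\zeta(K,L^*+Q_n)-\Gamma_\zeta(K,Q_n)$ converges to the left-hand side of (15). For large $n$, take $L_1=Q_n$ and $L_2=Q_n+L^*+M$. Adding the constant $M$ lowers the gain by exactly $M$, which completes the proof. □

### A.5 Proof of Theorem 5.1

Let $\alpha\in(0,1)$ be a constant to be chosen at the end. Throughout, $K$ is large in terms of $\alpha$.

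*Step 1: the starting equilibrium.* Put $b=e^{2K/3}$. Let $z^0$ be the equilibrium of Theorem 3.1 for the loss $b\,\mathcal E$, and write $X^0=X^{z^0}$. We use Lemma A.1 with $p=1$. For $u\le K+1$, part (c) gives
$$
b^{-1}\le e^{x(u)+u/2}\le2b^{-1}.\tag{16}
$$
Part (b) and the inequality $y_+\le e^{7y/6}$ then give
$$
0\le1-\gamma(u)\le2^{7/6}b^{-1/6}e^{7u/72}=O(e^{-K/72}).
$$
Put $S=v_0/b^2$. Since $\int_0^S\gamma^2=K$, we have $K\le S\le K+1$ and $S-K\to0$.

Make the bi-Lipschitz deterministic time change $s(t)=(v_0-v_t)/b^2$, and set $B_{s(t)}=-b^{-1}\int_0^tz^0\,dW$. From now on, processes and the filtration are indexed by $s\in[0,S]$. Then $B$ is a Brownian motion, and
$$
X^0=\mathbb E[X^0]-bB_S,\qquad\lambda_s=\mathbb E[X^0]-bB_s+b\,x(S-s),
$$
where $\lambda_s$ is the truncation level of $X^0-b\,\mathcal E$. Also $H=\exp(\int_0^S\gamma(S-s)\,dB_s-K/2)$.

Put $\hat H_s=e^{B_s-s/2}$ and $\Lambda_s=\hat H_S/\hat H_s$. Since $\int_0^S\gamma\ge K$,
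$$
\mathbb E[(H-\hat H_S)^2]=e^K+e^S-2e^{\int_0^S\gamma}\le e^S-e^K=o(e^K).\tag{17}
$$
Lemma A.1(d) gives, for $s\le s'$,
$$
B_{s'}-B_s-\tfrac12(s'-s)\le(\lambda_s-\lambda_{s'})/b\le B_{s'}-B_s.\tag{18}
$$

Let $C^0(k)=\mathbb E_S[(k-X^0+b\,\mathcal E)_+]$. Its derivative is $\min(1,e^{(k-X^0)/b})$, and $C^0(k)\le be^{(k-X^0)/b}$. By (16), $e^{(\lambda_s-X^0)/b}$ lies between $\Lambda_s/b$ and $2\Lambda_s/b$. Hence
$$
(C^0)'(\lambda_s)\ge\min(1,\Lambda_s/b),\qquad\int_{-\infty}^{\lambda_s}C^0(k)\,dk\le2b\Lambda_s.\tag{19}
$$

*Step 2: magnifying the shortfalls.* For each positive integer $j$, let $\tau_j$ be the first $s\le S$ with $B_s-s=j$, and let $\tau_j=\infty$ if there is none. Since $e^{2(B_s-s)}$ is a martingale, $\mathbb P(\tau_j<\infty)\le e^{-2j}$.

On $\{\tau_j<\infty\}$ put $k_j=\lambda_{\tau_j}$. Whenever the quantities are defined, (18) gives
$$
\lambda_s\ge k_j\ \text{ for }s\le\tau_j,\qquad k_j-k_{j+1}\ge b,\qquad\lambda_0-k_j\le b(j+S).\tag{20}
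$$

Let $\mathcal J$ be the set of integers in $[K/4,K/4+\sqrt K]$. Let $\mathcal J'$ be $\mathcal J$ without its smallest element. Both sets have between $\sqrt K/2$ and $2\sqrt K$ elements. Define
$$
d_j=\frac{\alpha e^{K+2j}}{\sqrt K},\qquad\chi(k)=k-\sum_{j\in\mathcal J,\ \tau_j<\infty}\frac{d_j}b\,(k_j-k)_+.
$$
The random function $\chi$ is an increasing concave bijection of $\mathbb R$, and it is the identity on $[\lambda_0,\infty)$. Therefore $C^1=C^0\circ\chi^{-1}$ is convex, vanishes at $-\infty$, and has slope one above $X^0\vee\lambda_0$. It follows that
$$
C^1(k)=\int(k-y)_+\,\mu^1(dy)
$$
for an $\mathcal F_S$-measurable random probability measure $\mu^1$ on $(-\infty,X^0\vee\lambda_0]$.

Put $\bar\lambda_s=\chi(\lambda_s)$. By (20), the terms of $\chi$ with $\tau_j>s$ vanish at $\lambda_s$. So $\bar\lambda$ is adapted, and
$$
C^1(\bar\lambda_s)=C^0(\lambda_s),\qquad\bar\lambda_0=\lambda_0.\tag{21}
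$$
By a change of variables, (19), and $\mathbb E_{\tau_j}[\Lambda_{\tau_j}]=1$,
$$
\mathbb E\int_{-\infty}^{\lambda_0}C^1=\mathbb E\int_{-\infty}^{\lambda_0}C^0\chi'\le2b+2\sum_{j\in\mathcal J}d_je^{-2j}\le2b+4\alpha e^K.\tag{22}
$$

Now let $j\in\mathcal J'$ and $\tau_j<\infty$, and put $y_j=\chi(k_j)$. This variable is $\mathcal F_{\tau_j}$-measurable. By (20), it is bounded below by a deterministic constant, and
$$
y_j\le\lambda_0-d_{j-1}.\tag{23}
$$
The slope of $\chi$ just to the right of $k_j$ is $1+\sum_{i\in\mathcal J,\,i<j}d_i/b$, which is at most $d_j/b$ for large $K$. The slope just to the left is larger by $d_j/b$. Hence the derivative of $\chi^{-1}$ jumps by at least $b/(2d_j)$ at $y_j$. By (19),
$$
\mu^1(\{y_j\})\ge\frac{\min(b,\Lambda_{\tau_j})}{2d_j}.\tag{24}
$$

*Step 3: the events between which mass is moved.* Fix $j\in\mathcal J'$ and abbreviate $\tau=\tau_{j+1}$. Define $h_j$ by
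$$
e^{h_j}=2e^2\sqrt{\alpha/K}\;e^{3K/2+2j},
$$
so that $|h_j-2K|\le3\sqrt K$. Set
$$
\begin{aligned}
\Omega_j&=\{\tau<\infty\text{ and }\hat H_s\ge e^{-1}\hat H_\tau\text{ for all }s\in[\tau,S]\},\\
A_j&=\Omega_j\cap\{|\tau-K/4|\le3\sqrt K\}\cap\{h_j\le B_S<h_j+1\},\\
A_j'&=\Omega_j\cap\{\Lambda_\tau\le b\}.
\end{aligned}
$$
These events have the following four properties.

(a) *On $\Omega_j$ we have $\bar\lambda_s\le y_j$ for all $s\ge\tau$.* Indeed, (18) and (20) give $\lambda_s\le k_{j+1}+b\le k_j$.

(b) *The events $A_j$ are disjoint from each other and from every $A_i'$. On $A_j$ we have $X^0\le\lambda_0$.* The first claim follows from $h_{j+1}=h_j+2$. On $A_i'$,
$$
B_S=i+1+\tau_{i+1}+\log\Lambda_{\tau_{i+1}}+\tfrac12(S-\tau_{i+1})\le\tfrac{23}{12}K+O(\sqrt K),
$$
which is smaller than every $h_j$. On $A_j$ we have $\hat H_S\ge b$, so (16) gives $X^0\le\lambda_0$.

(c) *On $\{\tau<\infty\}$ we have $\mathbb E_\tau[\Lambda_\tau1_{A_j'}]\ge\frac12$.* Under the conditional measure with density $\Lambda_\tau$, the process $\log(\hat H_s/\hat H_\tau)$ is a Brownian motion with drift $\frac12$. It reaches $-1$ with probability at most $e^{-1}$. By Chebyshev's inequality, its terminal value exceeds $2K/3$ with probability $O(1/K)$.

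(d) *Let $d\tilde{\mathbb P}=e^{2(B_S-S)}d\mathbb P$. For an absolute constant $c_0\in(0,1)$,*
$$
\mathbb P_\tau(A_j)\le\frac1{4d_j},\qquad\tilde{\mathbb P}(A_j)\ge\frac{c_0}{\sqrt K}.\tag{25}
$$

To prove (d), note that $B$ has drift $2$ under $\tilde{\mathbb P}$. Suppose that $|\tau-K/4|\le3\sqrt K$. Under $\tilde{\mathbb P}_\tau$, the variable $B_S$ is then normal with mean $2K+O(\sqrt K)$ and variance $S-\tau\in[K/2,K]$. The implied constant is absolute. So it lies in $[h_j,h_j+1)$ with probability between $c'/\sqrt K$ and $1/\sqrt K$, where $c'>0$ is absolute. Changing measure gives
$$
\mathbb P_\tau(A_j)\le e^{-2h_j+2S+2(j+1)}K^{-1/2}\le\frac1{4d_j}.
$$

For the lower bound, the time at which a Brownian motion with unit drift first hits $j+1$ has mean and variance $j+1$. Chebyshev's inequality gives $\tilde{\mathbb P}(|\tau-K/4|\le3\sqrt K)\ge\frac12$.

Condition on such a $\tau$ and on a value of $B_S$ in $[h_j,h_j+1)$. Then $\log(\hat H_s/\hat H_\tau)$ is a Brownian bridge of duration $S-\tau\le K$. It runs from $0$ to $y=9K/8+O(\sqrt K)\ge K$. It stays above $-1$ with probability
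$$
1-\exp\Big(-\frac{2(1+y)}{S-\tau}\Big)\ge1-e^{-2}.
$$
Multiplying the three lower bounds proves (25).

*Step 4: moving the mass.* Keep the notation of Step 3. On $\{\tau<\infty\}$ define
$$
w_j=\frac{\Lambda_\tau1_{A_j'}}{\mathbb E_\tau[\Lambda_\tau1_{A_j'}]},\qquad\mu_j=1_{A_j}\,\mu^1|_{(y_j,\infty)},\qquad\nu_j=\mathbb E_\tau[\mu_j].
$$
Here $\nu_j$ is the conditional mean of a random measure. By (b), both $\mu_j$ and $\nu_j$ are carried by $(y_j,\lambda_0]$. Writing $|\cdot|$ for total mass, put
$$
\Delta_j=\big(|\mu_j|\,\delta_{y_j}-\mu_j\big)-w_j\big(|\nu_j|\,\delta_{y_j}-\nu_j\big).
$$
Put $\Delta_j=0$ on $\{\tau=\infty\}$. Finally, let $\mu=\mu^1+\sum_{j\in\mathcal J'}\Delta_j$.

We check that $\mu$ is a probability measure. Each $\Delta_j$ has total mass zero. On $A_j$, property (b) shows that $\mu$ is the image of $\mu^1$ under $y\mapsto y\wedge y_j$. Outside $\bigcup_jA_j$, the only negative contributions are the masses $w_j|\nu_j|$ removed at the distinct points $y_j$. These vanish outside $A_j'$. On $A_j'$ we have $\Lambda_\tau\le b$ and $\Lambda_\tau\le\Lambda_{\tau_j}$, because $\hat H_{\tau_i}=e^{i+\tau_i/2}$ increases with $i$. By (c), (25) and (24),
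$$
w_j|\nu_j|\le\frac{2\Lambda_\tau}{4d_j}\le\mu^1(\{y_j\}).
$$
So $\mu$ is nonnegative.

Let $\bar Z$ be the $U$-quantile of $\mu$, so that $\bar Z$ has conditional law $\mu$ given $\mathcal F_S$. Define
$$
\Xi=\sum_{j\in\mathcal J'}d_{j-1}1_{A_j},\qquad\bar X=X^0\vee\lambda_0-\Xi,\qquad L=\bar X-\bar Z.
$$
By (b) and (23), $\mu$ is carried by $(-\infty,\bar X]$. Hence $L\ge0$.

Put $\phi_j(k)=\int(k-y)_+\,\Delta_j(dy)$. This function vanishes outside $\Omega_j$, and it vanishes for $k\le y_j$. It is bounded in absolute value by $\lambda_0-y_j$, and hence by a deterministic constant. Since $\mathbb E_\tau[w_j]=1$,
$$
\mathbb E_\tau[\phi_j(k)]=0\quad\text{for every }\mathcal F_\tau\text{-measurable }k.\tag{26}
$$
Now $\mathbb E_S[(k-\bar Z)_+]=C^1(k)+\sum_j\phi_j(k)$. Integrating in $k$ and using (22) and (26) gives
$$
\tfrac12\mathbb E[(\lambda_0-\bar Z)_+^2]\le2b+4\alpha e^K.\tag{27}
$$
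Since $L\le(X^0-\lambda_0)_++(\lambda_0-\bar Z)_+$, the variable $L$ is square-integrable. It is therefore a pure loss.

Let $z$ be the control with $X^z=\bar X-\mathbb E[H\bar X]$. The payoff $X^z-L$ differs from $\bar Z$ by a constant, so the two payoffs have the same variables $Y^s$.

*Step 5: the equilibrium condition.* Fix $s<S$. By (21),
$$
\mathbb E_S[(\bar\lambda_s-\bar Z)_+]=C^0(\lambda_s)+\sum_{j\in\mathcal J'}\phi_j(\bar\lambda_s).\tag{28}
$$
On $\{\tau_{j+1}\le s\}$, property (a) gives $\phi_j(\bar\lambda_s)=0$. For $s'\ge s$, (26) gives $\mathbb E_{s'}[\phi_j(\bar\lambda_s)]=0$ on $\{\tau_{j+1}>s'\}$.

Taking $s'=s$ shows that $\mathbb E_s[(\bar\lambda_s-\bar Z)_+]=\mathbb E_s[C^0(\lambda_s)]=1$. So $\bar\lambda_s$ is the truncation level of $\bar Z$, and $Y^s=(\bar\lambda_s-\bar Z)_+$. Let $Y^{0,s}$ be the corresponding variable for the starting equilibrium. Then (28) gives, for a deterministic constant $c_K$,
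$$
\big|\mathbb E_{s'}[Y^s-Y^{0,s}]\big|\le c_K\sum_{j\in\mathcal J'}1_{\{s<\tau_{j+1}\le s'\}}.
$$
On $\{\tau_{j+1}>s\}$ we have $B_s-s<j+1$. By the Gaussian tail bound for the Brownian maximum, $\mathbb P_s(s<\tau_{j+1}\le s')$ almost surely tends to zero faster than every power of $s'-s$.

Return to calendar time, with $s=s(t)$ and $s'=s(t+\varepsilon)=s+O(\varepsilon)$. The variable $I_\varepsilon$ of (5) is known at time $t+\varepsilon$, and $\mathbb E_t[I_\varepsilon^2]$ stays bounded as $\varepsilon\downarrow0$. The Cauchy–Schwarz inequality gives $\mathbb E_t[(Y^t-Y^{0,t})I_\varepsilon]=o(\varepsilon)$. The starting equilibrium satisfies (5), so $z$ does too. Hence $z$ is an equilibrium for $L$.

*Step 6: the gain.* By (3) and (21),
$$
J(0,z;L)=\mathbb E[H\Xi]-\mathbb E[H(X^0-\lambda_0)_+]-\tfrac12\mathbb E[(\lambda_0-\bar Z)_+^2]-\tfrac12.\tag{29}
$$
By (16), $X^0-\lambda_0\le b(|B_S|+2K)$. Under $H\,d\mathbb P$, the variable $B_S$ is normal with mean in $[0,S]$ and variance $S$. So the second term in (29) is $O(Kb)=o(e^K)$.

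For the first term, (25) gives
$$
d_{j-1}\mathbb E[\hat H_S1_{A_j}]=d_{j-1}\tilde{\mathbb E}[e^{3S/2-B_S}1_{A_j}]\ge d_{j-1}e^{3K/2-h_j-1}\frac{c_0}{\sqrt K}=\frac{c_0\sqrt\alpha\,e^K}{2e^5\sqrt K}.
$$
Summing over $\mathcal J'$ yields $\mathbb E[\hat H_S\Xi]\ge c_1\sqrt\alpha\,e^K$, where $c_1=c_0/(4e^5)$. By (b) and (25),
$$
\mathbb E[\Xi^2]\le\sum_{j\in\mathcal J'}d_j^2\,\frac{e^{-2j}}{4d_j}\le\alpha e^K.
$$
Together with (17), this gives $\mathbb E[(H-\hat H_S)\Xi]=o(e^K)$. Inserting these bounds and (27) into (29),
$$
J(0,z;L)\ge\big(c_1\sqrt\alpha-4\alpha-o(1)\big)e^K.
$$
Choose $\sqrt\alpha=c_1/8$. The theorem follows with $c=c_1^2/32$. All the estimates depend on the market only through $K$, so $K_0$ is absolute. □

### A.6 Proof of Theorem 5.2

Let $\iota=1_{\{U\le1/2\}}$. Take the equilibrium of Theorem 3.1 for the loss $4\iota$. Denote its terminal wealth by $X^0$, its payoff by $Z^0=X^0-4\iota$, and its truncation level by $\lambda_t$. The process $\lambda$ is continuous on $[0,T]$, and $\lambda_T=X^0+2\kappa-4\le X^0-2$. Define
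$$
A=\Big\{\max_{t\le T}\lambda_t\le X^0,\ H\le\zeta/4\Big\}\in\mathcal F_T.
$$

We claim that $\mathbb P(A)>0$. Shift $W$ by $n\int_0^\cdot\vartheta_s\,ds$. This multiplies $H$ by $e^{-nK}$, and it subtracts $n\int_t^T\beta_s\vartheta_s^2\,ds$ from $\lambda_t-\lambda_T$. By continuity of $\lambda$, almost every shifted path lies in $A$ for all large $n$. The claim follows from the Cameron–Martin theorem.

For $m>0$, put $a=m\,\mathbb E[H1_A]$, and define $L$ and $z$ by
$$
L=(4+m1_A)\,\iota,\qquad X^z=X^0+m1_A-a.
$$
The new payoff is $Z=Z^0+m1_A(1-\iota)-a$. On $A\cap\{\iota=0\}$ we have $Z^0=X^0\ge\lambda_t$ for every $t$. Hence
$$
(\lambda_t-a-Z)_+=(\lambda_t-Z^0)_+\quad\text{for every }t.
$$
So $Z$ has truncation level $\lambda_t-a$ and the same variables $Y^t$ as $Z^0$. Condition (5) holds, and $z$ is an equilibrium for $L$. By (3),
$$
J(0,z;L)=V_0(Z^0)+\tfrac12\zeta m\,\mathbb P(A)-a\ge V_0(Z^0)+\tfrac14\zeta m\,\mathbb P(A).
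$$
This exceeds $M$ for large $m$. □
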